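# Error bounds for strongly monotone vector inverse mixed quasi-variational inequalities in ℝⁿ: testing n − 1 criteria at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for vector inverse mixed quasi-variational inequalities are usually derived from a Lipschitz condition on the generalized projection of each separate criterion. The solution set, however, depends on all convex combinations of the criteria. We determine how many criteria must be tested together. For Lipschitz, strongly monotone couples in $\mathbb R^n$, $n\ge2$, with the projection condition imposed at every projected point, the answer is $n-1$. If the condition holds with suitably small constants for combinations of at most $n-1$ criteria, then solutions exist and exact residual, regularized and D-gap functions give error bounds. In the plane the componentwise condition therefore suffices, and a common solution of the component problems is the only solution. For $n\ge3$, testing $n-2$ criteria is not enough. Even with arbitrarily small constants and a common solution, the solution set can be homeomorphic to any nonempty compact subset of $\mathbb R^{n-1}$, and error bounds with any prescribed modulus can fail.

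## 1. Introduction

Quasi-variational inequalities describe equilibria whose constraints depend on the state. Vector variational inequalities, which allow several criteria, go back to Giannessi [8]. Solutions are seldom explicit, so one works with a gap function and seeks an error bound that converts its value into an estimate of the distance to the solution set.

In 1987, Pang [12] obtained such estimates from the projection residual, and Solodov [13] later treated mixed problems. Aussel et al. [2] considered inverse quasi-variational inequalities, and Li and Zou [10] their mixed version. For a moving constraint set, the standard hypothesis is that the projection onto it is Lipschitz in the state with a small constant; see also [11].

Wang et al. [15], Chang et al. [4] and the paper [1] carried this approach to vector problems. In [1], each of the $m$ criteria has its own convex term $\zeta_i$, and hence its own generalized projection. The Lipschitz condition is imposed on these projections one by one, and the $m$ scalar problems are assumed to share a solution. The proposed gap functions are minima of $m$ scalar gap functions.

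Convex combinations of the criteria also contribute solutions [9]. For the unconstrained problem with operators $x$ and $x-e$, $e\ne0$, the solution set is the segment $[0,e]$, while the residual of [1] vanishes only at its endpoints. Thus [1, Theorem 3.1] is false as stated. This example has no common solution, so it leaves open what happens under the hypotheses of [1, Theorem 3.2].

For a fixed constraint set, the known remedy is to minimize over all weights [5, 14]. For a moving set, this brings in the projections associated with $\sum_i\lambda_i\zeta_i$, about which nothing has been assumed. We therefore ask:

*How many criteria must be tested together for the projection condition to control the whole vector problem?*

We show that the answer is $n-1$, however large $m$ is. Section 3 proves the underlying reduction theorem for arbitrary closed convex sets and finite convex functions. Sections 4 and 5 derive the error bounds. In the plane these need no common solution and improve both the residual and the constant of [1]. Section 6 shows that $n-1$ cannot be lowered.

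The closest reduction results known to us are those of Ward [16] and Ehrgott and Nickel [6], by which weak efficiency for convex objectives on $\mathbb R^n$ is decided by $n+1$ criteria. They concern one feasible set, whereas we compare two. Our examples build on the observation of Chamberlain and Leamer [3] that a matrix-weighted average of vectors can lie far from their convex hull.

## 2. Preliminaries

Throughout, $n\ge2$. The mapping $\Omega:\mathbb R^n\to2^{\mathbb R^n}$ has nonempty closed convex values, $p,A_1,\dots,A_m$ map $\mathbb R^n$ to itself, and $\zeta_1,\dots,\zeta_m:\mathbb R^n\to\mathbb R$ are convex. We write $N_C$ for the normal cone to $C$, and $d(x,C)$ for the distance from $x$ to $C$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, with vertices $e_i$. Let $\Delta_k$ consist of its points with at most $k$ nonzero entries. A weight used as a *subscript* always denotes a convex combination, as in $\zeta_\lambda=\sum_i\lambda_i\zeta_i$.

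A point $x$ is *feasible* if $p(x)\in\Omega(x)$, as in the proofs of [1]. Put
$$\Psi_i(x,y)=\langle A_i(x),p(x)-y\rangle+\zeta_i(p(x))-\zeta_i(y).$$
The vector inverse mixed quasi-variational inequality asks for a feasible $x$ such that
$$(\Psi_1(x,y),\dots,\Psi_m(x,y))\notin\operatorname{int}\mathbb R^m_+\qquad\forall y\in\Omega(x).\tag{1}$$
Its solution set is denoted by $\mathcal S$. For $\lambda\in\Delta$, the scalar problem $(P^\lambda)$ asks for a feasible $x$ with $\Psi_\lambda(x,\cdot)\le0$ on $\Omega(x)$. The problems $(P^{e_i})$ are the *component problems*.

**Special cases.** Problem (1) is the one studied in [15]. For $m=1$ it is the problem of [10], and if also $\zeta_1=0$, that of [2]. The multivalued formulation of [1] is discussed in Remark 2.7.

**Definition 2.1.** [2] The pair $(A,p)$ is a *strongly monotone couple* with modulus $\mu>0$ if
$$\langle A(x)-A(x'),p(x)-p(x')\rangle\ge\mu\|x-x'\|^2\qquad\forall x,x'.$$

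**Definition 2.2.** A *gap function* for (1) on a set $X\supset\mathcal S$ is a nonnegative function on $X$ whose zero set is $\mathcal S$.

**Definition 2.3.** [17] For $\rho>0$, $\lambda\in\Delta$ and a nonempty closed convex set $C$, the *generalized projection* is
$$\Pi^\lambda_Cz=\operatorname*{argmin}_{y\in C}\Big\{\tfrac12\|y-z\|^2+\rho\zeta_\lambda(y)\Big\}.$$

We measure its dependence on the set by the possibly infinite quantities
$$\delta^\lambda(C,D)=\sup_{z\in\mathbb R^n}\|\Pi^\lambda_Cz-\Pi^\lambda_Dz\|,\qquad \kappa(\lambda)=\sup_{x\ne x'}\frac{\delta^\lambda(\Omega(x),\Omega(x'))}{\|x-x'\|}.$$
Their dependence on $\rho$ is suppressed. We also put
$$R^\lambda_\rho(x)=p(x)-\Pi^\lambda_{\Omega(x)}\big(p(x)-\rho A_\lambda(x)\big).$$

**Lemma 2.4.** *We have $a=\Pi^\lambda_Cz$ if and only if $a\in C$ and*
$$z=a+\xi_\lambda+N\quad\text{for some }\xi_i\in\rho\,\partial\zeta_i(a),\ N\in N_C(a).\tag{2}$$
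*Moreover, $\Pi^\lambda_Cz$ is nonexpansive in $z$ and continuous in $(\lambda,z)$.*

*Proof.* Formula (2) is the optimality condition, since the sum rule holds for finite convex functions. Nonexpansiveness follows from monotonicity of subdifferentials. By (2), $a=\Pi^\nu_C(z+\xi_\nu-\xi_\lambda)$ for every $\nu\in\Delta$. Hence $\|\Pi^\nu_Cz'-a\|\le\|z'-z\|+\|\xi_\nu-\xi_\lambda\|$. ∎

**Lemma 2.5.** *A point $x$ solves $(P^\lambda)$ if and only if $R^\lambda_\rho(x)=0$. It solves (1) if and only if it solves $(P^\lambda)$ for some $\lambda\in\Delta$.*

*Proof.* The first assertion follows from (2). For the second, apply the theorem of the alternative [7] to the functions $-\Psi_i(x,\cdot)$. It states that finitely many convex functions are nowhere simultaneously negative on a convex set if and only if some convex combination of them is nonnegative there. ∎

**Lemma 2.6.** *A continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\|\Phi(x)-\Phi(x')\|\ge c\|x-x'\|$ for some $c>0$ and all $x,x'$ is a homeomorphism onto $\mathbb R^n$.*

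*Proof.* Its range is closed by the inequality and open by invariance of domain. Its inverse is Lipschitz. ∎

**Remark 2.7.** In [1], $A_i(x)$ is replaced by a set $\mathcal A_i(x)=\mathbb P_i(\mathcal F(x))+\mathbb Q_i(\mathcal T(x))$ that is Lipschitz in the Hausdorff distance, say with constant $L_i$. The proof of [1, Theorem 3.2] uses the inequality of Definition 2.1 for arbitrary elements of $\mathcal A_i(x)$ and $\mathcal A_i(x')$. We write $\mu_i$ for the modulus, which is $\mu_i-\pi_i$ there.

This hypothesis forces $\mathcal A_i$ to be single-valued. Indeed, it gives $\|p(x)-p(x')\|\ge(\mu_i/L_i)\|x-x'\|$, so $p$ is a homeomorphism. Given $a,a'\in\mathcal A_i(x)$, put $x_t=p^{-1}(p(x)+t(a-a'))$ and choose $a_t\in\mathcal A_i(x_t)$ with $a_t\to a'$ as $t\downarrow0$. Then $\langle a_t-a,a-a'\rangle\ge0$, and the limit gives $a=a'$. So nothing is lost by working with (1).

## 3. The generalized projection operator

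Let
$$\mathcal B(w)=\{s\in\mathbb R^n:\|s\|^2\le\langle w,s\rangle\}$$
be the ball with diameter $[0,w]$. For a fixed set, firm nonexpansiveness says that $\Pi^\lambda_C(z+w)-\Pi^\lambda_Cz\in\mathcal B(w)$. The next theorem shows that the deviation caused by changing the set is controlled by $n-1$ criteria.

**Theorem 3.1.** *Let $C,D\subset\mathbb R^n$ be nonempty closed convex sets, $\lambda\in\Delta$, and $z,w_1,\dots,w_m\in\mathbb R^n$. Put*
$$a=\Pi^\lambda_Cz,\qquad b=\Pi^\lambda_D(z+w_\lambda).$$
*Then there is $\nu\in\Delta_{n-1}$ such that*
$$d\big(b-a,\mathcal B(w_\nu)\big)\le\delta^\nu(C,D).$$

*Proof.* Put $s=b-a$ and suppose, to the contrary, that
$$d(s,\mathcal B(w_\nu))>\delta^\nu(C,D)\qquad\forall\nu\in\Delta_{n-1}.\tag{3}$$
In particular, $s\ne0$ and $\|s\|^2>\langle w_i,s\rangle$ for every $i$.

*Step 1: ordering the two sets.* By (2), we can write
$$z=a+\xi_\lambda+N,\qquad z+w_\lambda=b+\xi'_\lambda+N',$$
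with $\xi_i\in\rho\,\partial\zeta_i(a)$, $\xi_i'\in\rho\,\partial\zeta_i(b)$, $N\in N_C(a)$ and $N'\in N_D(b)$. Put $h_i=s+\xi_i'-\xi_i-w_i$. Then
$$h_\lambda=N-N',\qquad\langle h_i,s\rangle\ge\|s\|^2-\langle w_i,s\rangle>0.$$
Thus $\langle N,s\rangle>\langle N',s\rangle$, so $\langle N',s\rangle<0$ or $\langle N,-s\rangle<0$.

Interchanging $(C,a,z)$ with $(D,b,z+w_\lambda)$ and replacing each $w_i$ by $-w_i$ preserves (3) and exchanges these alternatives. We may therefore assume
$$\langle N',s\rangle<0.\tag{4}$$

*Step 2: dividing $N$ among the criteria.* Define
$$\theta_i=\frac{\langle h_i,s\rangle}{\langle h_\lambda,s\rangle}>0,\qquad g_i=h_i-\theta_iN,\qquad z_i=a+\xi_i+\theta_iN.$$
Since $\theta_\lambda=1$, we have
$$g_\lambda=-N',\qquad\langle g_i,s\rangle=-\theta_i\langle N',s\rangle>0.\tag{5}$$

Fix $\nu\in\Delta_{n-1}$. By (2), $\Pi^\nu_Cz_\nu=a$. Put $b^\nu=\Pi^\nu_Dz_\nu$ and $s^\nu=b-b^\nu$. Then
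$$\|s^\nu-s\|=\|b^\nu-a\|\le\delta^\nu(C,D).$$
It follows from (3) that $s^\nu\notin\mathcal B(w_\nu)$. Since $0\in\mathcal B(w_\nu)$, it also follows that $\|s^\nu-s\|<\|s\|$. We claim that
$$\langle s,s^\nu\rangle>0,\qquad\langle N',s^\nu\rangle\ge0,\qquad\langle g_\nu,s^\nu\rangle>0.\tag{6}$$
The first inequality follows from $\|s^\nu-s\|<\|s\|$, and the second from $b^\nu\in D$. For the third, write $z_\nu=b^\nu+\tilde\xi+\tilde N$ with $\tilde\xi\in\rho\,\partial\zeta_\nu(b^\nu)$ and $\tilde N\in N_D(b^\nu)$. Then
$$g_\nu=b+\xi'_\nu-z_\nu-w_\nu=s^\nu-w_\nu+(\xi'_\nu-\tilde\xi)-\tilde N.$$
Monotonicity of $\partial\zeta_\nu$ and the inclusion $b\in D$ give
$$\langle g_\nu,s^\nu\rangle\ge\|s^\nu\|^2-\langle w_\nu,s^\nu\rangle>0.$$

*Step 3: choosing $\nu$.* Let $K$ be the closed convex cone generated by $g_1,\dots,g_m$. By (5), it contains $-N'$ and lies in the half-space $\langle\cdot,s\rangle\ge0$. Hence there is a largest $\tau\ge0$ with $q=-N'-\tau s\in K$, and $q$ is not an interior point of $K$.

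By Carathéodory's theorem for cones, $q$ is a combination, with positive coefficients, of a linearly independent and possibly empty subfamily of the $g_i$. This subfamily has at most $n-1$ members, since otherwise $q$ would be interior. Therefore
$$\alpha g_\nu+N'+\tau s=0$$
for some $\alpha\ge0$ and $\nu\in\Delta_{n-1}$. Taking the inner product with $s^\nu$ and using (6), we obtain $\alpha=\tau=0$. Thus $N'=0$, contrary to (4). ∎

Taking all $w_i=0$ gives a reduction with no loss in the constant.

**Corollary 3.2.** *For all nonempty closed convex sets $C,D\subset\mathbb R^n$,*
$$\sup_{\lambda\in\Delta}\delta^\lambda(C,D)=\sup_{\nu\in\Delta_{n-1}}\delta^\nu(C,D).$$
*Consequently $\sup_\Delta\kappa=\sup_{\Delta_{n-1}}\kappa$. If $n=2$, then $\kappa(\lambda)\le\max_i\kappa(e_i)$ for every $\lambda\in\Delta$.*

## 4. The residual gap function

Define
$$r_\rho(x)=\min_{\lambda\in\Delta}\|R^\lambda_\rho(x)\|,\qquad\hat r_\rho(x)=\min_{1\le i\le m}\|R^{e_i}_\rho(x)\|.$$
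By Lemmas 2.4 and 2.5, $r_\rho$ is a gap function on $\mathbb R^n$. The function $\hat r_\rho\ge r_\rho$ is the residual of [1].

**Hypothesis $(H_k)$.** The mapping $p$ is $\ell$-Lipschitz, each $A_i$ is $L_i$-Lipschitz, each $(A_i,p)$ is a strongly monotone couple with modulus $\mu_i$, and, for the given $\rho>0$,
$$c_k:=\inf_{\nu\in\Delta_k}\left(\frac{\rho\mu_\nu}{\sqrt{\rho^2L_\nu^2+\ell^2}}-\kappa(\nu)\right)>0.$$

**Theorem 4.1.** *Assume $(H_{n-1})$. Then every $(P^\lambda)$, $\lambda\in\Delta$, has exactly one solution, and $\mathcal S$ is nonempty, compact and path connected. With $L=\max_iL_i$, we have*
$$c_{n-1}\,d(x,\mathcal S)\le r_\rho(x)\le\tfrac32\sqrt{\rho^2L^2+\ell^2}\;d(x,\mathcal S)\qquad\forall x\in\mathbb R^n.\tag{7}$$

*Proof.* Fix $\lambda\in\Delta$ and $x\ne x'$. Put
$$t=\|x-x'\|,\quad v=p(x)-p(x'),\quad u_i=\rho\big(A_i(x)-A_i(x')\big),\quad E=R^\lambda_\rho(x)-R^\lambda_\rho(x').$$
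Apply Theorem 3.1 with $C=\Omega(x')$, $D=\Omega(x)$, $z=p(x')-\rho A_\lambda(x')$ and $w_i=v-u_i$. Here $b-a=v-E$. We obtain $\nu\in\Delta_{n-1}$ and a vector $E'$ such that
$$\|E-E'\|\le\kappa(\nu)t,\qquad v-E'\in\mathcal B(v-u_\nu).$$
The inclusion means that $\langle u_\nu-E',v-E'\rangle\le0$, so $E'$ lies in the ball with diameter $[u_\nu,v]$. Hence
$$\varrho_-\le\|E'\|\le\varrho_+,\qquad\varrho_\pm=\tfrac12\big(\|u_\nu+v\|\pm\|u_\nu-v\|\big).$$

Put $\Lambda=\sqrt{\rho^2L_\nu^2+\ell^2}$. The parallelogram law gives $\varrho_+\le\Lambda t$, while
$$\varrho_-\varrho_+=\langle u_\nu,v\rangle\ge\rho\mu_\nu t^2.$$
Thus $\varrho_-\ge\rho\mu_\nu t/\Lambda$. Also $\kappa(\nu)<\rho\mu_\nu/\Lambda\le\Lambda/2$, because $\mu_\nu\le L_\nu\ell$. We conclude that
$$c_{n-1}\|x-x'\|\le\|R^\lambda_\rho(x)-R^\lambda_\rho(x')\|\le\tfrac32\sqrt{\rho^2L^2+\ell^2}\,\|x-x'\|.\tag{8}$$

By Lemma 2.6, $R^\lambda_\rho$ has exactly one zero $x^\lambda$, and $\mathcal S=\{x^\lambda:\lambda\in\Delta\}$ by Lemma 2.5. Setting $x'=x^\lambda$ in (8) and minimizing over $\lambda$ proves (7). Finally, by Lemma 2.4,
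$$c_{n-1}\|x^\nu-x^\lambda\|\le\|R^\nu_\rho(x^\lambda)\|\to0\qquad(\nu\to\lambda).$$
So $\mathcal S$ is a continuous image of $\Delta$. ∎

**Corollary 4.2.** *Under $(H_{n-1})$, the following are equivalent:*

(i) *the component problems have a common solution;*

(ii) *$\mathcal S$ is a single point;*

(iii) *$\hat r_\rho$ is a gap function for (1) on $\mathbb R^n$.*

*Proof.* A common solution solves every $(P^\lambda)$, so it equals every $x^\lambda$. Hence (i) implies (ii). The zeros of $\hat r_\rho$ are $x^{e_1},\dots,x^{e_m}$, so (ii) implies (i) and (iii). If (iii) holds, then $\mathcal S$ is finite and connected, which gives (ii). ∎

In the plane, only the separate criteria have to be tested.

**Corollary 4.3.** *Let $n=2$, and let $p$ and $A_i$ satisfy the Lipschitz and monotonicity conditions in $(H_1)$. Suppose that, for each $i$,*
$$\|\Pi^{e_i}_{\Omega(x)}z-\Pi^{e_i}_{\Omega(x')}z\|\le\kappa_i\|x-x'\|\qquad\forall x,x',z,\tag{9}$$
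*where $\kappa_i<\mu_i/L_i$ and $\rho>\kappa_i\ell/(\mu_i-\kappa_iL_i)$. Then the conclusions of Theorem 4.1 and Corollary 4.2 hold, and*
$$\frac1{c_1}<\max_i\frac{\rho L_i+\ell}{\rho\mu_i-\rho\kappa_iL_i-\kappa_i\ell}.\tag{10}$$

*Proof.* The assumptions give $\kappa(e_i)\le\kappa_i<\rho\mu_i/(\rho L_i+\ell)$. Moreover, $\sqrt{\rho^2L_i^2+\ell^2}<\rho L_i+\ell$. ∎

**Remark 4.4.** The quotients on the right of (10) are the constants of [1, Theorem 3.2]. That theorem states (9) for $z$ in the range of $p-\rho A_i$, whereas we require it for all $z$. The two requirements agree whenever this map is onto. By Lemma 2.6, this is the case if $\rho\mu_i>\ell^2$, since $(\rho A_i-p,p)$ is then a strongly monotone couple.

## 5. The regularized gap function and the D-gap function

We take the minimum over the criteria inside the maximum; compare [5, 14]. For $\gamma>\rho>0$, put
$$\phi_\rho(x)=\max_{y\in\Omega(x)}\Big\{\min_i\Psi_i(x,y)-\frac1{2\rho}\|p(x)-y\|^2\Big\},\qquad G_{\gamma\rho}=\phi_\gamma-\phi_\rho.$$
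Each value of $\phi_\rho$ requires one strongly concave maximization.

**Lemma 5.1.** *The function $\phi_\rho$ is a gap function on the set of feasible points, and $G_{\gamma\rho}$ is a gap function on $\mathbb R^n$. On these respective sets,*
$$\phi_\rho\ge\frac{r_\rho^2}{2\rho},\qquad G_{\gamma\rho}\ge\frac12\Big(\frac1\rho-\frac1\gamma\Big)r_\rho^2.\tag{11}$$

*Proof.* Define $\phi^\lambda_\rho$ as $\phi_\rho$, with $\Psi_\lambda$ in place of $\min_i\Psi_i$. Its maximand is continuous, affine in $\lambda$ and concave in $y$. Since $\Delta$ is compact, the minimax theorem gives $\phi_\rho=\min_\lambda\phi^\lambda_\rho$.

This maximand is $(1/\rho)$-strongly concave, attains its maximum over $\Omega(x)$ at $y=p(x)-R^\lambda_\rho(x)$, and vanishes at $y=p(x)$. For feasible $x$, it follows that $\phi^\lambda_\rho(x)\ge\|R^\lambda_\rho(x)\|^2/(2\rho)$. This proves the first inequality.

For arbitrary $x$, choose $\lambda$ with $\phi_\gamma(x)=\phi^\lambda_\gamma(x)$. Using $y=p(x)-R^\lambda_\rho(x)$ as a trial point for $\phi^\lambda_\gamma$, we get
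$$G_{\gamma\rho}(x)\ge\phi^\lambda_\gamma(x)-\phi^\lambda_\rho(x)\ge\frac12\Big(\frac1\rho-\frac1\gamma\Big)\|R^\lambda_\rho(x)\|^2.$$
This proves the second inequality.

Finally, if $x$ solves $(P^\lambda)$, then $\phi^\lambda_\rho(x)=0$ for every $\rho$. Hence both functions vanish on $\mathcal S$. ∎

Combining (7) and (11) gives the remaining error bounds.

**Corollary 5.2.** *Assume $(H_{n-1})$, as holds for instance under the hypotheses of Corollary 4.3. Then*
$$d(x,\mathcal S)\le\frac{\sqrt{2\rho\,\phi_\rho(x)}}{c_{n-1}}\quad\text{for all feasible }x,$$
*and, for every $\gamma>\rho$,*
$$d(x,\mathcal S)\le\frac1{c_{n-1}}\sqrt{\frac{2\gamma\rho}{\gamma-\rho}\,G_{\gamma\rho}(x)}\quad\text{for all }x\in\mathbb R^n.$$

## 6. Sharpness of the number n − 1

We now show that these conclusions fail when one criterion fewer is tested.

**Theorem 6.1.** *Let $n\ge3$ and $0<\varepsilon<1$. Let $Z\subset\mathbb R^{n-1}$ be nonempty and compact, and let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing. There is a problem (1) with $m=n-1$, in which $p$ and all $A_i$ are the identity, the $\zeta_i$ are convex quadratic forms, and the sets $\Omega(x)$ are parallel hyperplanes, such that:*

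(i) *$\kappa(\nu)\le\varepsilon$ for all $\nu\in\Delta_{n-2}$ and all $\rho>0$, and $0$ is the only solution of each of these problems $(P^\nu)$;*

(ii) *$\mathcal S$ is homeomorphic to $Z$;*

(iii) *there are feasible points $x_j\notin\mathcal S$, converging to a solution, such that, with $\eta_j=\eta(d(x_j,\mathcal S))$,*
$$r_\rho(x_j)\le\rho\,\eta_j,\qquad\phi_\rho(x_j)\le\frac\rho2\eta_j^2,\qquad G_{\gamma\rho}(x_j)\le\frac\gamma2\eta_j^2\qquad(\gamma>\rho>0).$$

*Proof.* Write $x=(y,t)\in\mathbb R^m\times\mathbb R$, $\bar y=\frac1m\sum_iy_i$ and $\mathbf 1=(1,\dots,1)$. Put $\sigma=2m/\varepsilon$ and $M=(m+1)\sigma$, and define
$$q_i(y)=M(y_i-\bar y)+\bar y,\qquad\zeta_i(y,t)=\tfrac12\big(Mt-q_i(y)\big)^2,\qquad\Omega(y,t)=\mathbb R^m\times\{H(y)\}.$$
The function $H$ will be chosen in Step 3. It will be $(2/\sigma)$-Lipschitz, with $H(0)=0$.

*Step 1: combinations that omit a criterion.* Let $\beta(\lambda)$ minimize $\frac12\|y\|^2+\rho\zeta_\lambda(y,1)$ over $\mathbb R^m$. It is continuous in $\lambda$. The optimality conditions are linear, so
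$$\Pi^\lambda_{\mathbb R^m\times\{\tau\}}z=\Pi^\lambda_{\mathbb R^m\times\{0\}}z+\tau\,(\beta(\lambda),1).\tag{12}$$

If $\nu\in\Delta_{n-2}$, then $\nu_j=0$ for some $j$. The vector $y=\mathbf 1-me_j$ satisfies $q_i(y)=M$ for $i\ne j$, so $\zeta_\nu(y,1)=0$. Therefore $\|\beta(\nu)\|^2\le\|y\|^2=m^2-m$, and $\|(\beta(\nu),1)\|\le m$. By (12), $\kappa(\nu)\le2m/\sigma=\varepsilon$ for every $\rho$.

The solution sets do not depend on $\rho$, so from now on $\beta$ refers to $\rho=1$. Then
$$R^\lambda_1(y,t)=(y,t)-H(y)\,(\beta(\lambda),1).\tag{13}$$
Thus $0$ solves every scalar problem. For $\nu\in\Delta_{n-2}$, any solution $x$ of $(P^\nu)$ satisfies $\|x\|\le\varepsilon\|x\|$. This proves (i).

*Step 2: supporting hyperplanes of $\beta(\Delta)$.* Write $\beta=\beta(\lambda)$ and $\omega_j=M-q_j(\beta)$. The optimality conditions are
$$\beta_j=M\lambda_j\omega_j-\frac{M-1}m\sum_i\lambda_i\omega_i.$$
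Averaging over $j$ gives $\bar\beta=\frac1m\sum_i\lambda_i\omega_i$. Substitution into the definition of $\omega_j$ then yields
$$\alpha_j(\lambda)\,\omega_j=\Theta,\qquad\text{where}\quad\alpha_j(\lambda)=1+M^2\lambda_j,\quad\Theta=M+(M^2-1)\bar\beta.$$
We have $\Theta>0$. Otherwise all $\omega_j\le0$, so their mean $M-\bar\beta$ is nonpositive, which forces $\Theta>0$.

Since $\sum_j\alpha_j(\nu)=m+M^2$ for every $\nu\in\Delta$, the Cauchy–Schwarz inequality gives
$$\sum_j\alpha_j(\nu)^2\omega_j=\Theta\sum_j\frac{\alpha_j(\nu)^2}{\alpha_j(\lambda)}\ge(m+M^2)\Theta,$$
with equality exactly when $\lambda=\nu$. Introduce the linear forms
$$\Gamma^\nu(y)=\frac{\sum_j\alpha_j(\nu)^2q_j(y)+(m+M^2)(M^2-1)\bar y}{M\sum_j\big(\alpha_j(\nu)^2-\alpha_j(\nu)\big)},$$
whose denominators are positive. The last inequality rearranges to
$$\Gamma^\nu(\beta(\lambda))\le1,\quad\text{with equality exactly when }\lambda=\nu.\tag{14}$$

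Let $\lambda^0=\mathbf 1/m$. By symmetry, $\beta(\lambda^0)=s\mathbf 1$, where $s$ minimizes $ms^2+(M-s)^2$. Thus $\beta(\lambda^0)=\sigma\mathbf 1$. By symmetry and (14), $\Gamma^{\lambda^0}(y)=\bar y/\sigma$, and this form has norm less than $1/\sigma$.

Choose a compact convex neighbourhood $U$ of $\lambda^0$ in $\Delta$ on which $\|\Gamma^\nu\|\le1/\sigma$, and put $\Gamma=\max_{\nu\in U}\Gamma^\nu$. Then $\Gamma$ is positively homogeneous and $(1/\sigma)$-Lipschitz, and
$$\Gamma\circ\beta\le1\ \text{ on }\Delta,\qquad\Gamma\circ\beta=1\ \text{ on }U.\tag{15}$$

*Step 3: prescribing the solution set.* The set $W=\{\tau\nu:0\le\tau\le1,\ \nu\in U\}$ is a convex body in $\mathbb R^m$ with $0$ on its boundary. Enclose $Z$ in a closed ball whose boundary meets $Z$. Map this ball homeomorphically onto $W$, sending a point of contact to $0$.

The map $\tau\nu\mapsto\tau\beta(\nu)$ is continuous on $W$. It is injective, since (15) recovers $\tau$ and (14) recovers $\nu$. Composing the two maps gives a compact set $Z'$, homeomorphic to $Z$, with
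$$0\in Z'\subset\{\tau\beta(\nu):\tau\ge0,\ \nu\in U\}.$$

Define
$$\chi(s)=\int_0^{\min\{s,1\}}\min\Big\{1,\frac{\eta(u)}{m+1}\Big\}\,du,\qquad H(y)=\max\Big\{0,\ \Gamma(y)-\frac{\chi(d(y,Z'))}\sigma\Big\}.$$
The function $\chi$ is $1$-Lipschitz, vanishes only at $0$, and satisfies $(m+1)\chi\le\eta$ on $(0,\infty)$. Hence $H$ is $(2/\sigma)$-Lipschitz and $H(0)=0$, as required.

By (13), $(y,t)\in\mathcal S$ exactly when $t=H(y)$ and $y=t\beta(\lambda)$ for some $\lambda$. If $t=0$, then $y=0\in Z'$. If $t>0$, then (15) gives
$$t=\Gamma(y)-\frac{\chi(d(y,Z'))}\sigma\le t-\frac{\chi(d(y,Z'))}\sigma,$$
so again $y\in Z'$. Conversely, if $y=\tau\beta(\nu)\in Z'$ with $\tau\ge0$ and $\nu\in U$, then $H(y)=\tau$ and $(y,\tau)\in\mathcal S$. Thus $\mathcal S$ is the graph of $H$ over $Z'$. This proves (ii).

*Step 4: failure of error bounds.* Let $\tau_0$ be the largest $\tau\ge0$ with $\tau\sigma\mathbf 1\in Z'$. For $\tau>\tau_0$, put $y=\tau\sigma\mathbf 1$ and $x=(y,H(y))$. Then $x$ is feasible, $d(x,\mathcal S)\ge d(y,Z')>0$, and $x$ tends to a solution as $\tau\downarrow\tau_0$.

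Let $f=\frac12\|\cdot\|^2+\zeta_{\lambda^0}$. Since $y=\tau\beta(\lambda^0)$, we have $\nabla_yf(y,\tau)=0$. The derivative of $\nabla_yf$ with respect to $t$ is $-(M/m)\mathbf 1$, and $0\le\tau-H(y)\le\chi(d(y,Z'))/\sigma$. Therefore
$$\|\nabla_yf(x)\|\le(m+1)\chi(d(y,Z'))\le\eta(d(x,\mathcal S)).$$
For $w\in\Omega(x)$, the last coordinate of $x-w$ is zero. Convexity of $\zeta_{\lambda^0}$ now gives
$$\min_i\Psi_i(x,w)\le\Psi_{\lambda^0}(x,w)\le\langle\nabla f(x),x-w\rangle\le\eta(d(x,\mathcal S))\,\|x-w\|.$$
Hence $\phi_\rho(x)\le\frac\rho2\,\eta(d(x,\mathcal S))^2$ for every $\rho>0$. The other two estimates in (iii) follow from (11) and from $G_{\gamma\rho}(x)\le\phi_\gamma(x)$. ∎

**Remark 6.2.** For any given $\rho$, these problems satisfy $(H_{n-2})$ once $\varepsilon$ is small. Taking $Z$ to be a point and $\eta(s)=e^{-1/s}$ gives a uniquely solvable problem for which none of $r_\rho$, $\phi_\rho$, $G_{\gamma\rho}$ has a local Hölder error bound.

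Corollary 3.2 is also sharp. For $C=\mathbb R^m\times\{0\}$, $D=\mathbb R^m\times\{1\}$ and $\rho=1$, formula (12) gives $\delta^\nu(C,D)\le m$ on $\Delta_{n-2}$, but $\delta^{\lambda^0}(C,D)\ge2m/\varepsilon$.

**Remark 6.3.** These problems satisfy all hypotheses of [1, Theorem 3.2], including the existence of a common solution. The function $\hat r_\rho$ vanishes only at $0$, so it is not a gap function unless $Z$ is a point. Already with two criteria in $\mathbb R^3$, the solution set can be a Cantor set, a circle or a Sierpiński carpet. The inequality in [1, Theorem 3.2] is not contradicted, because it bounds the distance to the common solution.

## 7. Conclusions

For Lipschitz, strongly monotone couples in $\mathbb R^n$, $n\ge2$, the uniform projection condition has to be checked only for combinations of at most $n-1$ criteria. It then yields existence of solutions, a connected solution set, and error bounds for three exact gap functions. The number $n-1$ is optimal. Checking the criteria separately is thus justified in the plane, while in every higher dimension it allows solution sets homeomorphic to arbitrary nonempty compact subsets of $\mathbb R^{n-1}$.
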